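# On the Complexity of Local Optimality in Nearby Bilevel Linear Problems: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prokopyev and Ralphs showed that it is NP-hard to get close to a locally optimal leader's decision of a bilevel linear optimization problem (BLP). We ask which data must be exact for this hardness to hold. An algorithm may change designated parts of the data by at most $\varepsilon$, and must return an exact local optimum of the changed instance. For bounded, normalized, optimistic BLPs without coupling constraints, and with $1/\varepsilon$ written in unary, we classify all sixteen ways of choosing these parts among the two objectives, the follower's matrix and the follower's right-hand side. If the right-hand side is fixed, the problem is NP-hard. If it may change together with the leader's objective or the follower's matrix, the problem is solvable in polynomial time, with no assumption on degeneracy or conditioning. The remaining cases are PLS-complete. Global optimization is NP-hard in all sixteen cases.

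## 1 Introduction

We study bilevel linear optimization problems (BLPs) with rational data, written as

$$
\max_{x,y}\ c_x^\top x+c_y^\top y\quad\text{s.t.}\quad x\in\mathcal X,\quad y\in\mathcal R(x):=\operatorname*{argmax}_{\hat y\in\mathbb R^{n_2}}\{d^\top\hat y\mid Ax+B\hat y\le b\}. \tag{BLP}
$$

The leader picks $x$ from a polyhedron $\mathcal X\subseteq\mathbb R^{n_1}$, and the follower responds with $y$. Any sign constraints on $y$ are included among the follower's rows. We write $v=(x,y)$, $c=(c_x,c_y)$ and $G=[A\ B]$, and denote row $i$ of $G$ by $g_i=(A_i,B_i)$. Input instances satisfy three assumptions.

**Assumption 1 (A1).** *The set $\mathcal X$ is a non-empty polytope.*

**Assumption 2 (A2).** *Each $x\in\mathcal X$ leaves the follower a non-empty, bounded feasible set.*

**Assumption 3 (A3).** *We have $\mathcal X\subseteq[-1,1]^{n_1}$, the follower's rows include the bounds $\pm y_j\le1$, and $c$, $d$ and all $g_i$ have $1$-norm at most one.*

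The first two are the assumptions of Prokopyev and Ralphs [2025]. The third fixes the units in which errors are measured. It can always be met by rescaling and appending redundant bounds.

**Computational complexity.** Solving a BLP globally is strongly NP-hard [Hansen et al., 1992], and testing a given point for local optimality is NP-hard [Vicente et al., 1994]. Prokopyev and Ralphs [2025] proved that even locating some local optimum, up to an exponentially large distance, is NP-hard. Their argument follows that of Ahmadi and Zhang [2022] for quadratic optimization.

The polynomial algorithms known to us restrict the dimensions of the problem. They fix the number of the follower's variables or constraints; see Deng [1998] and Buchheim and Duer [2026]. For local optima, a single leader's variable also suffices [Sugishita and Carvalho, 2025].

**Local optimality (in a nearby instance).** We use the optimistic value $z(x):=\max\{c^\top(x,y)\mid y\in\mathcal R(x)\}$. A decision $\hat x\in\mathcal X$ is *locally optimal* if $z(x)\le z(\hat x)$ for all $x\in\mathcal X$ near $\hat x$.

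The theorem of Prokopyev and Ralphs allows a large error in the solution and none in the data. In the spirit of backward error analysis [Wilkinson, 1963], we reverse these roles. Let $\Pi\subseteq\{b,c,d,G\}$. A *$(\Pi,\varepsilon)$-perturbation* of (BLP) is an instance $(\mathcal X,b',c',d',G')$ that satisfies **A2**, agrees with the input outside $\Pi$, and has

$$
\|b'-b\|_\infty\le\varepsilon,\qquad \|c'-c\|_1\le\varepsilon,\qquad \|d'-d\|_1\le\varepsilon,\qquad \|g_i'-g_i\|_1\le\varepsilon\ \text{ for all } i.
$$

The set $\mathcal X$ never changes, so the decision found is always available to the leader.

> **Local$(\Pi)$.** Given (BLP) and $\varepsilon$, where $1/\varepsilon$ is a positive integer written in unary, find a $(\Pi,\varepsilon)$-perturbation and a decision that is locally optimal for it.

As an example, before normalization, let $\mathcal X=[0,1]$ and let the leader maximize $x-2y$. The follower maximizes $y\in[-1,1]$ subject to $y\le x$ and $y\le0$. Then $z(x)=x$, and $x=1$ is the only local optimum. If the last constraint becomes $y\le\varepsilon$, the leader's value is $-x$ on $[0,\varepsilon]$, and $x=0$ becomes locally optimal. Thus, a solution of Local$(\Pi)$ can be far from every local optimum of the input, and the known hardness result does not apply to it.

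**Contribution and outline.** We determine the complexity of Local$(\Pi)$ for every $\Pi$. We call a search problem PLS-complete if it is polynomial-time equivalent to a complete problem of the local search class PLS. Such a problem is not NP-hard unless NP = coNP [Johnson et al., 1988].

**Theorem 1.** *Consider optimistic BLPs satisfying **A1**–**A3**, and let $\Pi\subseteq\{b,c,d,G\}$.*

*(i) If $b\in\Pi$ and $\Pi$ contains $c$ or $G$, then Local$(\Pi)$ is solvable in time polynomial in the size of the instance and $1/\varepsilon$.*

*(ii) If $\Pi=\{b\}$ or $\Pi=\{b,d\}$, then Local$(\Pi)$ is PLS-complete. For $\Pi=\{b\}$, this holds even with $\varepsilon=1/1000$.*

*(iii) If $b\notin\Pi$, then Local$(\Pi)$ is strongly NP-hard.*

Hence, unless NP = coNP, the NP-hardness of local optimality depends on the exactness of one vector, the follower's right-hand side. The case $\Pi=\{b,G\}$ says that the leader can keep both objectives exact and efficiently find a local optimum against slightly different follower's constraints. Two natural strengthenings of part (i) fail under standard complexity assumptions.

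**Theorem 2.** *Under the same assumptions, finding a $(\Pi,\varepsilon)$-perturbation together with a globally optimal decision for it is strongly NP-hard for every $\Pi$. Moreover, Local$(\{b,c\})$ is PLS-complete if $1/\varepsilon$ is written in binary.*

In all our hardness reductions the follower's response is unique or irrelevant to the argument, so they also cover the pessimistic version. The algorithms are for the optimistic version.

The closest precedent we know for part (i) is the approximate local search scheme of Orlin et al. [2004], which rounds the costs of a combinatorial problem. It needs a neighborhood that can be searched efficiently, which BLPs lack. Wang et al. [2025, 2026] give iteration bounds for approximate stationarity under complementarity constraints. However, even an exact local solution of the complementarity reformulation need not be locally optimal for the leader [Dempe and Dutta, 2012]. Part (ii) is similar in spirit to the PLS-hardness of approximate equilibria in congestion games [Skopalik and Vöcking, 2008]. The first statement of Theorem 2 has an analogue for the verification of noisy neural networks [Soltanalian, 2026].

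Section 2 develops three tools, Section 3 proves both theorems, and Section 4 contains final comments.

**Additional notation.** We write $[n]=\{1,\dots,n\}$ and use $e$ for the all-ones vector. Rows of matrices are treated as column vectors. The leader's value in a perturbed instance is $z'$, and LP stands for linear program.

## 2 Preliminaries and related observations

### 2.1 A certificate of local optimality

Call a set $S$ of follower's rows *admissible* if $d$ lies in the cone generated by $\{B_i\mid i\in S\}$. By LP duality, a feasible $y$ belongs to $\mathcal R(x)$ exactly when its set of tight rows is admissible. One LP tests admissibility, and a basic solution of that LP gives an admissible subset of at most $n_2$ rows.

**Lemma 1.** *Assume **A1** and **A2**. Let $\hat v=(\hat x,\hat y)$ satisfy $\hat x\in\mathcal X$ and $G\hat v\le b$, and suppose that its set $I$ of tight rows is admissible. Let $E\subseteq I$ be such that $I\setminus\{i\}$ is inadmissible for every $i\in E$. If $\hat v$ maximizes $c^\top v$ over*

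$$
F:=\{v\mid x\in\mathcal X,\ Gv\le b,\ g_i^\top v=b_i\ \text{for all } i\in E\},
$$

*then $\hat x$ is locally optimal.*

*Proof.* The follower's dual minimizes $\lambda^\top(b-Ax)$ over $\{\lambda\ge0\mid B^\top\lambda=d\}$. For every $x\in\mathcal X$ it has an optimal vertex. There are finitely many vertices, so for $x$ near $\hat x$, any vertex $\lambda$ that is optimal at $x$ is also optimal at $\hat x$.

By complementary slackness at $\hat v$, the support of $\lambda$ lies in $I$. This support is admissible, so it contains $E$. Complementary slackness at $x$ now gives $(x,y)\in F$ for all $y\in\mathcal R(x)$. Therefore $z(x)\le c^\top\hat v\le z(\hat x)$. □

### 2.2 Followers that evaluate circuits

A follower with suitably weighted variables can evaluate nested maxima; see, e.g., Sugishita and Carvalho [2025]. We need a version that tolerates errors in $b$ and $d$.

A *max-circuit* has gates $y_1,\dots,y_{n_2}$. Gate $y_l$ is the maximum of finitely many affine functions of $x,y_1,\dots,y_{l-1}$, called its *pieces*. We require the linear part of each piece to have $\infty$-norm at most $4$ and $1$-norm at most $8$. Working backward from the last gate, define

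$$
\omega_j:=1+8\sum_{l\,:\,y_l\text{ reads }y_j}\omega_l,\qquad \Omega:=e^\top\omega,\qquad d:=-\omega/\Omega .
$$

The associated follower has objective $d$, the bounds $\pm y_l\le1$, and a row $(\ell(x,y)-y_l)/10\le0$ for each piece $\ell$ of each gate $y_l$. Changing $b$ by at most $1/1000$ shifts each piece by a constant of absolute value at most $\tau:=1/100$.

**Lemma 2.** *Let $\|b'-b\|_\infty\le1/1000$ and $\|d'-d\|_1\le1/(2\Omega)$. Let $y^*$ be the vector of gate values of the shifted circuit at $x$. If $\|y^*\|_\infty\le0.9$, then $y^*$ is the unique response of the perturbed follower.*

*Proof.* The vector $y^*$ is feasible. Let $y$ be any feasible vector and put $\Delta:=y-y^*$. Let $D_l$ be the sum of $|\Delta_j|$ over the gates read by $y_l$. Feasibility gives $\Delta_l\ge-4D_l$, and hence $\Delta_l\ge|\Delta_l|-8D_l$. Summing with weights $\omega_l$ yields $\omega^\top\Delta\ge\|\Delta\|_1$. Thus $d'^\top\Delta\le-\|\Delta\|_1/(2\Omega)$, which is negative unless $y=y^*$. □

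### 2.3 Improving the conditioning of a matrix

**Lemma 3.** *Given an invertible rational matrix $C$ and a rational $\eta>0$, one can compute in polynomial time a rational matrix $W$ such that $\|W\|_2\le4\eta$ and all singular values of $C+W$ are at least $2\eta/5$.*

*Proof.* The singular values of $C$ lie in $[2^{-L},2^L]$ for a computable $L$ that is polynomial in the encoding length of $C$. Put

$$
W:=\eta\sum_{l=-L}^{L}2^l\,C\,(C^\top C+4^lI)^{-1},\qquad \varphi(\sigma):=\sum_{l=-L}^L\frac{2^l\sigma}{\sigma^2+4^l}.
$$

If $C=U\Sigma V^\top$ is a singular value decomposition, then $W=\eta\,U\varphi(\Sigma)V^\top$. Term $l$ of $\varphi(\sigma)$ is at most $\min\{\sigma/2^l,2^l/\sigma\}$, so $\varphi(\sigma)\le4$. Some $l$ has $\sigma/2^l\in[1,2]$, so $\varphi(\sigma)\ge2/5$. □

## 3 Proof of the main result

The argument has three parts.

(i) Proposition 1 gives an ascent method that changes $b$ and $c$. Proposition 2 shows that changing $b$ and $G$ also suffices.

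(ii) Proposition 3 reduces Local$(\{b\})$ to a problem in PLS. Proposition 4 proves PLS-hardness when $b$ and $d$ may change.

(iii) Proposition 5 proves NP-hardness when everything except $b$ may change, and also treats global optima.

### 3.1 Two polynomial algorithms

We measure the disagreement between the two players by

$$
\rho_+:=\min_{\alpha\ge0}\|c_y-\alpha d\|_1,\qquad \rho:=\min_{\alpha\in\mathbb R}\|c_y-\alpha d\|_1 .
$$

Both numbers are computed by LPs, and $\rho\le\rho_+\le\|c_y\|_1\le1$.

At a degenerate point, a change of the follower's basis may bring no progress. We therefore widen every row into a band of width $\varepsilon$, as anti-cycling procedures for LPs do [Gill et al., 1989]. We also charge each selected row for the part of its band that it leaves unused. This makes every exchange gain a fixed amount.

Let $r_i(v):=g_i^\top v-b_i$ and $P:=\{v\mid x\in\mathcal X,\ r_i(v)\le\varepsilon\text{ for all }i\}$. Fix $\kappa>0$. For an admissible set $S$ with $|S|\le n_2$, put

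$$
Q(S):=\{v\in P\mid r_i(v)\ge0\ \text{for all } i\in S\},\qquad
\Phi(S):=\max_{v\in Q(S)}\Big\{c^\top v-\kappa\sum_{i\in S}\big(\varepsilon-r_i(v)\big)\Big\}. \tag{1}
$$

A *round*, applied to a set $S$ with $Q(S)\ne\emptyset$, consists of three steps.

1. Compute an optimal vertex $\hat v$ of (1).
2. Put $I:=S\cup\{j\mid r_j(\hat v)=\varepsilon\}$ and $E:=\{i\in S\mid r_i(\hat v)=0\}$.
3. If $I\setminus\{i\}$ is admissible for some $i\in E$, replace $S$ by an admissible $S'\subseteq I\setminus\{i\}$ with $|S'|\le n_2$. Otherwise, stop.

**Lemma 4.** *If a round does not stop, then $Q(S')\neq\emptyset$ and $\Phi(S')\ge\Phi(S)+\kappa\varepsilon$. If it stops, define*

$$
b'_i:=b_i+r_i(\hat v)\ \ (i\in S),\qquad b'_j:=b_j+\varepsilon\ \ (j\notin S).
$$

*Then $b\le b'\le b+\varepsilon e$. For every objective $c'$ that $\hat v$ maximizes over $Q(S)$, the instance $(\mathcal X,b',c',d,G)$ satisfies **A2** and has $\hat x$ as a local optimum.*

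*Proof.* Suppose the round does not stop. All rows of $I$ have $r_j(\hat v)\ge0$, so $\hat v\in Q(S')$. The charges $\varepsilon-r_j(\hat v)$ are non-negative and vanish on $I\setminus S$. The discarded row $i$ has charge $\varepsilon$. This proves the first claim.

Suppose the round stops. The bounds on $b'$ follow from $\hat v\in Q(S)$, and $b'\ge b$ preserves **A2**. Under $b'$, the set of rows tight at $\hat v$ is exactly $I$. Let $F$ be the corresponding face from Lemma 1.

A point $v\in F$ lies in $P$ and has $r_i(v)=0$ for $i\in E$. If it is close to $\hat v$, it also has $r_i(v)>0$ for $i\in S\setminus E$, and so lies in $Q(S)$. Hence $\hat v$ is a local maximizer of $c'^\top v$ on the convex set $F$, and therefore a global one. Lemma 1 applies. □

**Proposition 1.** *For every rational $\delta>0$, at most $1+4n_2\rho_+/(\varepsilon\delta)$ rounds produce $b'$, $c'$ and a locally optimal decision for $(\mathcal X,b',c',d,G)$, where $b\le b'\le b+\varepsilon e$ and $\|c'-c\|_1\le\delta$.*

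*Proof.* Take $\kappa:=\delta/n_2$, and let $\alpha\ge0$ attain $\rho_+$. Let $v^0=(x^0,y^0)$ maximize $c_x^\top x+\alpha d^\top y$ over $P$. Since $\alpha\ge0$, we may take $y^0$ to be an optimal response to $x^0$ under the right-hand side $b+\varepsilon e$. Choose an admissible set $S_0$ of at most $n_2$ rows with $r_i(v^0)=\varepsilon$. Then $\Phi(S_0)\ge c^\top v^0$.

Points of $P$ have $\|y\|_\infty\le2$, so every $v\in P$ satisfies

$$
c^\top v\le c^\top v^0+\rho_+\|y-y^0\|_\infty\le c^\top v^0+4\rho_+ .
$$

Thus $\Phi$ can grow by at most $4\rho_+$, and Lemma 4 bounds the number of rounds. When the method stops, apply Lemma 4 with $c':=c+\kappa\sum_{i\in S}g_i$. □

The LPs in a round are determined by the input, $\kappa$ and sets of rows. Their encoding lengths therefore do not grow from round to round.

To keep $c$ exact, we try to absorb $c'-c$ into the matrix by a change of the follower's coordinates. This works unless the two objectives are almost opposite, in which case a separate argument is needed.

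**Proposition 2.** *Local$(\{b,G\})$ is solvable in polynomial time.*

*Proof.* If $\rho_+=0$, the point $v^0$ above is globally optimal for the right-hand side $b+\varepsilon e$. Assume $\rho_+>0$, and put

$$
n:=n_2,\qquad \eta:=\frac{\varepsilon}{50n^2},\qquad \theta:=\frac{\eta^2}{40n^2}.
$$

**Case 1: $\rho\ge\theta\rho_+$.** Apply Proposition 1 with $\delta:=\varepsilon\rho/2$. This takes at most $1+8n/(\varepsilon^2\theta)$ rounds. Let $q:=c'-c$.

By LP duality, we can compute $p$ with $d^\top p=0$, $c_y^\top p=1$ and $\|p\|_\infty=1/\rho$. Put $\bar p:=(0,p)$ and $Tv:=v+(q^\top v)\bar p$. As $|q^\top\bar p|\le1/2$, the map $T$ is invertible. It preserves $x$ and $d^\top y$, and $c^\top Tv=c'^\top v$. Define

$$
G':=GT^{-1}=G-\frac{G\bar p\,q^\top}{1+q^\top\bar p}.
$$

Then $(\mathcal X,b',c,d,G')$ satisfies **A2** and has the same leader's value function as $(\mathcal X,b',c',d,G)$. Each row changes by at most $(\varepsilon/2)/(1/2)=\varepsilon$.

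**Case 2: $\rho<\theta\rho_+$.** Now $\rho$ is attained at a negative $\alpha$. Multiplying $c$ and $d$ by positive numbers changes no local optimum, so we may assume

$$
\|d\|_1=1,\qquad c_y=-d+s,\qquad \|s\|_1\le2\theta . \tag{2}
$$

The last bound follows from $\|s\|_1<\theta\|c_y\|_1\le\theta(1+\|s\|_1)$. We use no bound on $c_x$.

*Step 1: ignore $s$.* Let $V(x)$ be the follower's optimal value under $b^\circ:=b+(\varepsilon/2)e$, so that $|V(x)|\le2$. We increase $f(x):=c_x^\top x-V(x)$ by alternating LPs, as in Konno [1976]. Start at a vertex $\bar x$ that maximizes $c_x^\top x$ over $\mathcal X$.

At $\bar x$, compute an optimal basis $S$ for the follower. Thus $B_S$ is invertible, the rows of $S$ are tight at an optimal response $\bar y$, and $B_S^\top\lambda=d$ with $\lambda\ge0$. With $w:=c_x+A_S^\top\lambda$, weak duality gives

$$
f(x)\ge f(\bar x)+w^\top(x-\bar x)\qquad\text{for all }x\in\mathcal X .
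$$

If $\max_{x\in\mathcal X}w^\top(x-\bar x)>\eta^2$, move to a maximizing vertex and repeat. Since $f$ can grow by at most $4$, there are at most $4/\eta^2$ moves.

After the last move, let $\hat x$ maximize $w^\top x-\eta\|x-\bar x\|_\infty$ over $\mathcal X$, as in the principle of Ekeland [1974]. Comparing $\hat x$ with $\bar x$, and using the optimality conditions of this LP, we obtain a vector $q$ such that

$$
\|\hat x-\bar x\|_\infty\le\eta,\qquad \|q\|_1\le\eta,\qquad \hat x\in\operatorname*{argmax}_{x\in\mathcal X}\,(w+q)^\top x. \tag{3}
$$

*Step 2: change $B_S$.* Number the rows of $S$ by $[n]$ so that $\lambda_n$ is largest, and number the coordinates so that $|d_n|$ is largest. Note that $\|\lambda\|_1\ge\|d\|_1=1$, so $\lambda_n\ge1/n$. The linear map

$$
\pi(y):=(y_j-y_nd_j/d_n)_{j<n}
$$

has kernel $\mathbb Rd$ and satisfies $\|\pi(y)\|_1\le n\|y\|_1$. Since $B_1,\dots,B_{n-1},d$ form a basis, the matrix $C$ with rows $\pi(B_i)$, $i<n$, is invertible. Let $W$ be given by Lemma 3. If $n=1$, both matrices are empty.

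Put $\lambda':=\lambda+(\eta/n)e>0$ and $B_i':=B_i+(W_i,0)$ for $i<n$. Define $B_n'$ by the equation $\sum_i\lambda_i'B_i'=d$. Then

$$
\lambda_n'(B_n'-B_n)=-\sum_{i<n}\lambda_i'(W_i,0)-\frac{\eta}{n}\sum_{i\le n}B_i .
$$

As $\|W_i\|_1\le4n\eta$, every row of $B_S$ changes by at most $4n^2\eta$. The new rows span $d$, and their images under $\pi$ span $\mathbb R^{n-1}$. Hence $B'_S$ is invertible.

Write $s=\beta d+\sum_{i<n}\zeta_iB_i'$. Applying $\pi$ gives $\pi(s)=(C+W)^\top\zeta$. It follows that

$$
\|\zeta\|_1\le 3n^2\|s\|_1/\eta,\qquad |\beta|\le\|s\|_1+2\|\zeta\|_1 .
$$

The vector $\mu:=\beta\lambda'+(\zeta,0)$ solves $B_S'^\top\mu=s$. By (2),

$$
\|\mu\|_1\le(\|s\|_1+3\|\zeta\|_1)\,\|\lambda'\|_1\le\frac{10n^2\|s\|_1}{\eta}\cdot2\|\lambda\|_1\le\eta\|\lambda\|_1 .
$$

Consequently, $u:=\lambda'-\mu$ satisfies $B_S'^\top u=-c_y$ and $\|u-\lambda\|_1\le2\eta\|\lambda\|_1$.

*Step 3: change $A_S$ and $b$.* For $i\in S$, put

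$$
A_i':=A_i+\frac{A_S^\top(\lambda-u)+q}{e^\top u}.
$$

Then $A_S'^\top u=A_S^\top\lambda+q$, and $\|A_i'-A_i\|_1\le3\eta/(1-2\eta)\le4\eta$. In total, each row of $S$ has changed by at most $8n^2\eta=0.16\,\varepsilon$. The other rows stay as they are.

Let $\hat v:=(\hat x,\bar y)$. Put $b_i':=g_i'^\top\hat v$ for $i\in S$, and $b_j':=b_j+\varepsilon$ for $j\notin S$. By (3) and $\|\hat v\|_\infty\le2$,

$$
|b_i'-b_i^\circ|\le\eta+16n^2\eta\le0.34\,\varepsilon\qquad(i\in S).
$$

Thus $0.16\,\varepsilon\le b_i'-b_i\le\varepsilon$ for every row. Originally feasible points have $\infty$-norm at most one, so they remain feasible. The perturbed bound rows still bound $y$. Hence **A2** holds.

By (3), the rows outside $S$ are slack at $\hat v$. Since $B'_S$ is invertible and $\lambda'>0$, the set $S$ is admissible in the new instance and none of its proper subsets is. Where all rows of $S$ are tight,

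$$
c^\top v=c_x^\top x-u^\top(b_S'-A_S'x)=(w+q)^\top x-u^\top b'_S .
$$

By (3), Lemma 1 applies with $I=E=S$. □

### 3.2 The PLS-complete cases

**Proposition 3.** *Local$(\{b\})$ reduces to a problem in PLS, even if $1/\varepsilon$ is written in binary.*

*Proof.* The vertices of all polytopes $Q(S)$ have polynomial encoding length. We can therefore compute a rational $\gamma>0$ such that distinct values of $c^\top v$ at these vertices differ by more than $\gamma$. Take $\kappa:=\gamma/n_2$. The charge in (1) then lies in $[0,\gamma]$, so an optimal vertex of (1) also maximizes $c^\top v$ over $Q(S)$.

Consider the local search problem whose solutions are the admissible sets $S$ with $|S|\le n_2$ and $Q(S)\ne\emptyset$. Its initial solution is $S_0$, and the value of $S$ is $\lfloor\Phi(S)/(\kappa\varepsilon)\rfloor$. The only neighbor of $S$ is the set produced by one round, if there is one, with ties broken deterministically.

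This problem is in PLS. By Lemma 4, the round stops at each of its local optima. The second part of that lemma then applies with $c'=c$. □

For hardness, we use local max-cut. Given a graph with non-negative integer edge weights, the task is to find a cut whose weight cannot be increased by moving one vertex. This problem is PLS-complete [Schäffer and Yannakakis, 1991].

As the example in Section 1 shows, shifting $b$ can place a small barrier in front of an improving move. Our construction must ensure that no choice of shifts creates a misleading local optimum. The leader holds one register for each bit of the cut weight. Heavy terms reward a register that holds a suitable cut, and light terms pull all registers toward a better cut. Geometrically decreasing weights and error-tolerant gates are familiar from other local search reductions [Skopalik and Vöcking, 2008, Fearnley et al., 2023].

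**Proposition 4.** *From an instance of local max-cut, one can construct in polynomial time a BLP satisfying **A1**–**A3**, a polynomially bounded integer $\Omega$, and a rational $\delta>0$ with the following property. If*

$$
\|b'-b\|_\infty\le1/1000,\qquad \|d'-d\|_1\le1/(2\Omega),\qquad \|c'-c\|_1\le\delta,
$$

*then every locally optimal decision for $(\mathcal X,b',c',d',G)$ yields a locally maximal cut in polynomial time.*

*Proof.* Encode cuts by $s\in\{0,1\}^n$. Let $\operatorname{val}(s)$ be the cut weight, written with $k$ bits and the most significant bit first. Let $\operatorname{next}(s)$ move the first vertex that improves the cut, and let it equal $s$ if there is none.

Iterated addition and comparison have polynomial-size Boolean circuits of fan-in two and logarithmic depth, constructible in polynomial time [Wegener, 1987]. Hence so do all the Boolean functions used below. We build them from NOR gates.

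*The circuit.* The leader's variables are $x_{ij}\in[-\frac12,\frac12]$ for $i\in[k]$ and $0\le j\le n$. A coordinate encodes the bit $1$ if it is positive, and $0$ otherwise. The *register* $x_{i1},\dots,x_{in}$ encodes a cut $s_i$, and the *flag* $x_{i0}$ encodes a bit $p_i$.

For gates $Y,Y'$ and a leader's coordinate $\xi$, define

$$
\begin{aligned}
\operatorname{NOR}(Y,Y')&:=\max\{0,\tfrac12-4Y-4Y'\}, & \operatorname{NOR}(Y)&:=\max\{0,\tfrac12-4Y\},\\
\nu(\xi)&:=\operatorname{NOR}(\max\{0,\xi\}), & \operatorname{Pull}(\xi;Y)&:=\max\{-\tfrac34,\ -\xi-4\operatorname{NOR}(Y),\ \xi-4Y\}.
\end{aligned}
$$

Every maximum is a separate gate.

For $i\in[k]$, let $Z_i$ be the output of a NOR circuit with inputs $\nu(x_{ij})$, $j\in[n]$, and $\nu(x_{l0})$, $l<i$. Its Boolean value is $0$ exactly when

$$
\operatorname{val}(s_i)\ \text{begins with}\ p_1\cdots p_{i-1}1. \tag{4}
$$

For $i\in[k]$ and $j\in[n]$, add the gates

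$$
\begin{aligned}
a_{ij}&:=\max\{x_{ij},-x_{ij}\}, & L_i&:=\max\{0,\ Z_i,\ \tfrac25-a_{i1},\dots,\tfrac25-a_{in}\},\\
H_i&:=\operatorname{NOR}(L_i), & P_i&:=\operatorname{Pull}\big(x_{i0};\operatorname{NOR}(\operatorname{NOR}(H_i))\big),\\
M_{ij}&:=\operatorname{NOR}(\nu(x_{i0}),\nu(x_{ij})).
\end{aligned}
$$

Let $s^*:=s_l$ for the largest $l$ with $p_l=1$, and let $s^*:=0$ if there is no such $l$. The gate $M_{ij}$ represents the conjunction of $p_i$ and bit $j$ of $s_i$. A NOR circuit with inputs $\nu(x_{i0})$ and $M_{ij}$ can therefore compute $\operatorname{next}(s^*)$. Call its outputs $T_1,\dots,T_n$, and add the gates $P_{ij}:=\operatorname{Pull}(x_{ij};T_j)$.

The follower is the one from Section 2.2. With $\Lambda:=8^{n_2}$ and $K:=4n_2\Lambda$, the leader maximizes

$$
\sum_{i=1}^k\Big(K^{-(2i-1)}H_i-K^{-2i}P_i\Big)-K^{-(2k+1)}\sum_{i=1}^k\sum_{j=1}^nP_{ij}. \tag{5}
$$

Finally, put $\delta:=K^{-(2k+2)}$.

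*Basic properties.* The number $\Omega$ is the sum of $8^{\text{length}}$ over all directed paths between gates, including paths of length zero. The depth is logarithmic. Every gate other than the $L_i$ reads at most two gates, and a path meets at most one $L_i$. Hence $\Omega$ is polynomially bounded.

Shift the pieces arbitrarily by at most $\tau=1/100$. Every input of a NOR gate has a piece $0$, and so is at least $-\tau$. Thus NOR gates take values in $[-\tau,0.59]$, and all gates take values in $[-0.76,0.6]$. Assumptions **A1**–**A3** hold, and by Lemma 2 the perturbed follower evaluates the shifted circuit.

Every gate is $\Lambda$-Lipschitz in $x$ for the $\infty$-norm. Consider a feasible move of unit speed that improves a term of weight $K^{-l}$ in (5) at rate at least $K^{-l}$. Suppose that all other terms of equal or greater weight stay constant. The lighter terms together, and the change in $c$, each cost at most $K^{-l}/4$ per unit of movement. The move therefore increases $z'$. We call it a *dominant move*.

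*Settled gates.* Fix a local optimum $\hat x$, and read all bits from it. No dominant move exists at $\hat x$. A gate that is constant near $\hat x$ is *settled at $0$* if its value is in $[-\tau,\tau]$, and *settled at $1$* if its value is at least $0.41$. Two rules hold for a NOR gate.

- If one input is at least $1/5$ at $\hat x$, then the second piece is at most $-1/4$. The gate is settled at $0$, whatever the other input does.
- If all inputs are settled at $0$, then the second piece is at least $\frac12-9\tau$. The gate is settled at $1$.

Thus a NOR circuit with settled inputs is settled at its correct Boolean values. Also, if $|\hat\xi|\ge1/4$, then $\nu(\xi)$ is settled at the negation of the bit encoded by $\hat\xi$.

*Claim.* For each $i\in[k]$, we have $|\hat x_{i0}|=1/2$ and one of the following holds:

- (a) $p_i=0$, and the second piece of $H_i$ is strictly below the first;
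- (b) $p_i=1$, condition (4) holds, and $|\hat x_{ij}|\ge1/4$ for all $j\in[n]$.

We use induction on $i$. If the second piece of $H_i$ is strictly below the first, then $H_i$ is settled at $0$.

Otherwise, $\frac12-4L_i+\tau\ge-\tau$, so $L_i\le0.13$. This gives $|\hat x_{ij}|\ge0.4-2\tau-0.13=1/4$ for all $j\in[n]$. Together with the induction hypothesis, it follows that $Z_i$ is settled. Since $Z_i\le0.14$, it is settled at $0$, and (4) holds.

In this second case, suppose that the maximum defining $L_i$ is attained only by pieces $\frac25-a_{ij}$. Each attaining piece exceeds $-\tau$, so its coordinate satisfies $|\hat x_{ij}|<0.43$. Move these coordinates away from zero at unit speed. Then $L_i$ falls at rate $1$ and $H_i$ rises at rate $4$. The heavier terms do not depend on register $i$, so this is a dominant move, a contradiction. Hence one of the first two pieces attains $L_i$. It follows that $L_i\le2\tau$ and $H_i\ge0.41$.

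The gate $\operatorname{NOR}(\operatorname{NOR}(H_i))$ is therefore settled at $0$ in the first case and at $1$ in the second. Now, if a NOR gate $Y$ is settled at a bit $t$, then near $\hat x$,

$$
\operatorname{Pull}(\xi;Y)=-(2t-1)\,\xi+\text{constant}. \tag{6}
$$

Indeed, the corresponding piece is at least $-0.55$, while the other two are at most $-0.74$. No term heavier than $P_i$ depends on $x_{i0}$. As there is no dominant move, $\hat x_{i0}$ equals $-1/2$ in the first case and $1/2$ in the second. This proves the claim.

*The cut $s^*$ is locally maximal.* By the claim, every $M_{ij}$ is settled at its correct value. In case (a), this follows from the first rule alone. Hence the gates $T_j$ are settled at the bits $t_j$ of $t:=\operatorname{next}(s^*)$.

By (b), $\operatorname{val}(s^*)\ge p_1\cdots p_k$ as binary numbers. Suppose that $s^*$ is not locally maximal. Then $\operatorname{val}(t)>p_1\cdots p_k$. Let $i$ be the first position at which these two strings differ. Then $p_i=0$, and $\operatorname{val}(t)$ begins with $p_1\cdots p_{i-1}1$.

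By (a), the gate $H_i$ is constant near $\hat x$. For $j\in[n]$, a small change of $x_{ij}$ thus affects only the term $P_{ij}$ in (5). By (6), the absence of dominant moves forces $\hat x_{ij}=t_j-1/2$. So $s_i=t$, the gate $Z_i$ is settled at $0$, and $L_i\le2\tau$. The second piece of $H_i$ is then at least $0.41$, which contradicts (a). □

### 3.3 The NP-hard cases

We use the homogenization idea of Ahmadi and Zhang [2022] and a follower of the kind used by Prokopyev and Ralphs [2025]. The additional observation is that a row with right-hand side zero stays homogeneous under any change of its coefficients.

Given a graph on $[n]$ and a positive integer $k$, let the leader choose $(x,h)$ from

$$
\mathcal X:=\{(x,h)\mid 0\le x_j\le h\le\tfrac12\ \text{for all } j,\ \ x_i+x_j\le h\ \text{for all edges }\{i,j\},\ \ e^\top x\ge kh\}.
$$

The BLP is

$$
\max\ \frac{h/2-e^\top y}{n+1}\quad\text{s.t.}\quad (x,h)\in\mathcal X,\quad
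y\in\operatorname*{argmax}_{\hat y\in[-1,1]^n}\Big\{\frac{e^\top\hat y}{n}\ \Big|\ \frac{\hat y-x}{3}\le0,\ \frac{\hat y+x-he}{3}\le0\Big\}. \tag{7}
$$

It satisfies **A1**–**A3**, and its coefficients have polynomially bounded numerators and denominators.

**Proposition 5.** *Let $\varepsilon=1/(200n)$, and consider any $(\{b,c,d,G\},\varepsilon)$-perturbation of (7).*

*(i) The graph has an independent set of size $k$ if and only if $(n+1)\max z'>1/8$.*

*(ii) If $b'=b$ and $(\hat x,\hat h)$ is locally optimal, then the graph has such a set if and only if $\hat h>0$.*

*Proof.* Fix $(x,h)\in\mathcal X$, and let $m_j:=\min\{x_j,h-x_j\}$ be the unperturbed response. Put $H:=h$ if $b'=b$, and $H:=h+1$ otherwise. Let $y$ be any optimal response in the perturbed instance, and put $\Delta:=y-m$ and $D:=\|\Delta\|_1$.

Since $\|(x,h,y)\|_\infty\le h+D$, feasibility gives $\Delta_j\le3\varepsilon(H+D)$ for all $j$. The vector $m-4\varepsilon He$ is feasible, because $3\varepsilon H(1+4\varepsilon)\le4\varepsilon H$. Hence $d'^\top\Delta\ge-5\varepsilon H$, which implies $e^\top\Delta\ge-n\varepsilon(5H+D)$. Therefore

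$$
D=2\sum_j\max\{\Delta_j,0\}-e^\top\Delta\le11n\varepsilon H+7n\varepsilon D,
$$

and so $D\le H/16$. Accounting also for the change in $c$, we obtain

$$
\big|(n+1)z'(x,h)-(h/2-e^\top m)\big|\le D+(n+1)\varepsilon(h+D)\le H/13. \tag{8}
$$

If an independent set of size $k$ exists, let $x$ be $h$ times its incidence vector. Then $(x,h)\in\mathcal X$ and $m=0$, so $(n+1)z'\ge h/2-H/13$.

Suppose that no such set exists. At any point of $\mathcal X$, the set $\{j\mid x_j>h/2\}$ is independent. Thus $kh\le e^\top x\le(k-1)h+e^\top m$, so $e^\top m\ge h$. By (8), $(n+1)z'\le-h/2+H/13$ throughout $\mathcal X$. Since $H/13\le3/26<1/8$, statement (i) follows.

Now let $b'=b$. The bound on $D$ shows that the perturbed bound rows are slack at every optimal response. By convexity, deleting them does not change the set of optimal responses. The other rows are homogeneous, so $z'(\sigma x,\sigma h)=\sigma z'(x,h)$ for $\sigma\in[0,1]$.

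If the independent set exists, $z'$ increases along a segment leaving the origin, so $\hat h>0$. If it does not, every point with $h>0$ has negative value and is improved by moving toward the origin. Hence $\hat h=0$. □

**Proof of Theorem 1:** A solution of Local$(\Pi)$ also solves Local$(\Pi')$ whenever $\Pi\subseteq\Pi'$. Part (i) therefore follows from Proposition 1 with $\delta=\varepsilon$ and from Proposition 2.

For part (ii), Proposition 3 gives the reduction to PLS. Proposition 4 gives hardness, with $\varepsilon=1/1000$ for $\Pi=\{b\}$ and $\varepsilon=1/(1000\,\Omega)$ for $\Pi=\{b,d\}$.

Part (iii) follows from Proposition 5(ii) and the NP-hardness of the independent set problem [Garey and Johnson, 1979]. □

**Proof of Theorem 2:** The value of a given decision can be computed by linear programming, so the first statement follows from Proposition 5(i). For the second, combine Proposition 3 with Proposition 4 and $\varepsilon=\delta/1000$, which has polynomial binary length. □

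## 4 Concluding remarks

With exact data, finding a local optimum and finding a global optimum of a BLP are both NP-hard. Small changes of the data separate the two tasks. The global problem stays NP-hard, while the local one drops to PLS once the follower's right-hand side may move. It becomes polynomial if the leader's objective or the follower's matrix may move as well.

Our algorithms choose their own perturbations. They therefore give no smoothed bound in the sense of Spielman and Teng [2004], where the perturbation is random. We have not settled whether Theorem 1(i) holds for the pessimistic version. We also leave open the finer classification in which $c_x$ and $c_y$, or $A$ and $B$, are treated as separate parts of the data.
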